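\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tq}{\tilde q}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\la}{\lambda}

\begin{document}
\title{Sharp Thresholds and Optimal Error Exponents for\\ Nonparametric Detection of Anomalous Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among $n$ independent sequences of $m$ i.i.d.\ samples, $s<n/2$ follow a distribution $q$ and the others follow a distribution $p$. The former are to be identified without knowledge of $p$ or $q$. The sample complexity of this problem is determined, including its constant, for every pair $p\ne q$ on a countably generated space. For $s=n^{\beta+o(1)}$, the critical value of $m/\log n$ is
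\[
c^*(\beta)=\inf_{0<\la<1}\frac{\la+(1-\la)\beta}{-\log\int p^\la q^{1-\la}} .
\]
Above this value, one test that knows none of $p$, $q$ and $s$ is exponentially consistent. Below it, the error probability tends to one even if all three are known. The optimal error exponent is also found and attained by distribution-free tests, both for known $s$ and for unknown $s\to\infty$. The sharp threshold is further derived for sparse anomalous samples. Finally, for fixed $s$ and data on an interval, the optimal error probability in the critical window is attained without knowledge of the distributions when the log-likelihood ratio has H\"older exponent above $1/2$. This is impossible uniformly over rougher H\"older classes.
\end{abstract}
{\bf Key words:} Anomalous hypothesis testing, distribution-free tests, error exponent, R\'enyi divergence, strong converse.

\section{Introduction}

We consider the detection problem of Zou, Liang, Poor and Shi \cite{Zou}. An observer receives $n$ sequences, each made of $m$ independent and identically distributed (i.i.d.) samples. Most sequences are \emph{typical} and have distribution $p$. The remaining $s$ are \emph{anomalous} and have distribution $q$. The observer knows neither distribution and must name the anomalous sequences exactly. Searching many radio channels for the few vacant ones is a standard application. When $n$ is large, the main question is how long the sequences have to be.

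The tests in \cite{Zou} use the maximum mean discrepancy (MMD) of a kernel with values in $[0,k_0]$. If $s$ is known and $s/n\to\alpha<1/2$, exponential consistency is proved under the condition
\begin{equation}\label{eq:zou}
m\ge\frac{16k_0^2(1+\eta)}{(1-2\alpha)^2\,\mmd^4[p,q]}\log\big(s(n-s)\big),\qquad\eta>0 .
\end{equation}
If $s$ is unknown, the guarantee requires $m=\omega(\log n)$, $s=o(n)$ and information on the growth of $s$, and it gives no exponential decay. The necessary condition in \cite{Zou} has order $s^{-1}\log(n/s)$, which agrees with \eqref{eq:zou} in order only for bounded $s$.

In this paper we replace these conditions by one exact threshold. It is the same whether $p$, $q$ and $s$ are all known or all unknown.

Logarithms are natural and $[x]_+=\max\{x,0\}$. We write $D(\cdot\|\cdot)$ for relative entropy, $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$ for total variation distance, $\nu(f)$ for $\int f\,d\nu$, and $\Phi$ for the standard normal distribution function. Limits and order symbols refer to $n\to\infty$.

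\subsection{Main Contributions}

(1) We prove that $m=c^*(\beta)\log n$ is a sharp threshold for every $p\neq q$ and all $1\le s<n/2$. A single test attains it without knowing $s$. The extra order of samples required in \cite{Zou} for unknown $s$ is therefore unnecessary, and not even a constant factor is lost.

(2) We determine the optimal error exponent when $n\to\infty$ at any rate up to exponential in $m$. For known $s\le n/2-1$, our test has the exponent of the maximum likelihood test that knows $p$ and $q$. For unknown $s\to\infty$, our test has the best exponent available to an observer who knows $p$ and $q$ and is only unsure between $s$ and $s+1$. Neither restriction on $s$ can be dropped.

(3) For sparse anomalous samples, $q=(1-\epsilon_n)p+\epsilon_n\tq$ with $\epsilon_n\to0$, we lower the sufficient sample size of \cite{Zou} from order $\epsilon_n^{-4}\log n$ to order $\epsilon_n^{-2}\log n$, and we find the exact constant.

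(4) For fixed $s$ and data in $[0,1]$, we find the limiting error probability inside the critical window. We show that $1/2$ is the critical H\"older exponent for attaining it without knowledge of $q$.

\subsection{Related Work}

For finite alphabets, Li, Nitinawarat and Veeravalli \cite{Li} showed that the optimal exponent with known $p$, $q$ and $s$ is $2B(p,q)$, twice the Bhattacharyya distance. The exponent of their universal test approaches $2B(p,q)$ if first $m$ and then $n$ tends to infinity. Clustering-based tests are studied in \cite{BuCluster}, and second-order results for fixed $n$ appear in \cite{ZWH}. The result closest to ours is due to Geiger, Koch, Mihaljevi\'c and Toller \cite{Geiger}, who let $n$ and $s$ grow with $m$. They assume a finite alphabet, a fully supported $p$, known $s$ and $\log n=o(m)$. They attain $2B(p,q)$ when $s=o(n)$ and $n/m\to\infty$. For $s$ proportional to $n$ they attain it in the weaker sense of a typical error exponent. Theorem~\ref{thm:known} gives the ordinary exponent in both cases, and it also covers general alphabets and exponentially many sequences.

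For continuous data and fixed $n$, Bu, Zou, Liang and Veeravalli \cite{BuCont} obtained a positive exponent for $s=1$, known $p$ and a bounded density ratio. Zhu and Zhou \cite{ZZ1,ZZ2} refined the MMD tests and treated unknown $s$. They also require exponentially small false alarm probability, which we do not, and their guarantees depend on a threshold being small relative to $\mmd^2[p,q]$. These works do not establish the exponent $2B(p,q)$.

Several of our expressions have parametric precedents. For Gaussian means, $c^*(\beta)$ reduces to the known boundary for exact variable selection, which can be attained without knowing $s$ \cite{Butucea}. Chernoff information governs clustering in mixture models \cite{Dreveton}. For $s=1$ and known distributions, the problem is the decoding of orthogonal signals, and our exponent and normal approximation take the forms familiar from channel coding \cite{Gallager,PPV}. Wang \cite{Wang} tests between two known laws for one outlier among exponentially many sequences. His rule, like our preliminary screening, compares empirical divergences with $(\log n)/m$.

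Our tests borrow the following ideas. Ranking sequences by their divergence from an estimate of $p$ comes from \cite{Li,Geiger} and goes back to Hoeffding's test \cite{Hoeffding}. Refining partitions were used for such tests by Tusn\'ady \cite{Tusnady}, and the divergence to a ball of distributions by Yang and Chen \cite{YangChen}. The smallest-ball estimator is a variant of the one analyzed in \cite{HsuSabato}, which originates with Nemirovski and Yudin. The main additional ingredients are a weighted estimate of $q$ that is reliable on the exponential scale, and an uncertainty radius that depends on the score of the sequence being classified.

\subsection{Organization of the Paper}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:tests} contains the tests and their guarantees, and Section~\ref{sec:converse} the matching lower bounds. Section~\ref{sec:num} evaluates the threshold in two examples, and Section~\ref{sec:conc} lists what remains open. Proofs are in the appendices.

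\section{Problem Statement}\label{sec:model}

Samples take values in a measurable space with a countably generated $\sigma$-field, such as $\mathbb R^d$. The sequences $Y_k=(y_{k1},\dots,y_{km})$, $1\le k\le n$, are independent. For an unknown set $\cI$ of size $s<n/2$, the law of $Y_k$ is $q^m$ if $k\in\cI$ and $p^m$ otherwise. Unless stated otherwise, $p$ and $q$ do not depend on $n$, and the only assumption on them is $p\ne q$. A test returns a set $\hat\cI$, and its error probability is
\[
P_e=P_e(s)=\max_{|\cI|=s}P_{\cI}(\hat\cI\ne\cI).
\]

\begin{definition}
The exponent of a sequence of tests is $\liminf-\frac1m\log P_e$. The tests are consistent if $P_e\to0$, and exponentially consistent if their exponent is positive.
\end{definition}

We study exponents in the regime
\begin{equation}\label{eq:regime}
n\to\infty,\qquad s\ge1,\qquad \frac{\log n}{m}\to a<\infty,\qquad\frac{\log s}{m}\to b .
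\end{equation}
We use the same letter for a distribution and for its density with respect to a dominating measure. For $0<\la<1$, put
\[
C_\la=C_\la(p,q)=-\log\int p^\la q^{1-\la}\in(0,\infty],\qquad\bar\la=\max\{\la,1-\la\}.
\]
Our results are expressed through
\begin{gather*}
E=\sup_{0<\la<1}\frac{[C_\la-\la a-(1-\la)b]_+}{\bar\la},\qquad
F=\sup_{0<\la<1}[C_\la-\la a-(1-\la)b]_+,\\
c^*(\beta)=\inf_{0<\la<1}\frac{\la+(1-\la)\beta}{C_\la}.
\end{gather*}
Clearly $F\le E\le2F$. The quotient $C_\la/\la$ is the R\'enyi divergence of order $1-\la$ of $q$ from $p$, which increases to $D(q\|p)$ as $\la\downarrow0$ \cite{vEH}. Hence $c^*(0)=1/D(q\|p)$, while $c^*(1)$ is the reciprocal of the Chernoff information $\sup_\la C_\la$. For $a=b=0$, the same monotonicity gives $E=2C_{1/2}=2B(p,q)$.

\textbf{An example with sparse anomalous samples.} Following \cite{Zou}, we also consider $q=(1-\epsilon_n)p+\epsilon_n\tq$, where $\tq\ne p$ is fixed and $\epsilon_n\to0$. The relevant quantity is then $\chi^2=\int(d\tq/dp-1)^2dp$, taken to be infinite unless $\tq\ll p$.

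\section{Test and Performance Guarantee}\label{sec:tests}

Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ that generate the $\sigma$-field, where $\Pi_K$ has at most $K$ cells. They do not depend on $p$ or $q$. The tests have two parameters, an integer $K$ and a radius $\rho>0$. Let $r_k$ be the empirical distribution (histogram) of $Y_k$ on $\Pi_K$, and let $p_K,q_K$ be the restrictions of $p,q$ to $\Pi_K$. For distributions on $\Pi_K$ and $\delta>0$, define
\[
d_\delta(r,\mu)=\min\{D(r\|\nu):\|\nu-\mu\|\le\delta\}.
\]
This is the finite value of a convex program in at most $K$ variables.

Suppose the histograms are given weights $w_k\ge0$ with positive sum, and let $j\in\{2,3\}$. Consider the closed total variation balls that are centered at a histogram and contain at least a fraction $1/j$ of the weight. The center of a smallest such ball is called the \emph{$1/j$-center}. All ties are broken by index. Let $\hat p$ be the $1/3$-center for equal weights, and give sequence $k$ the score
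\[
T_k=d_\rho(r_k,\hat p).
\]
We will see that $\hat p$ is close to $p_K$, except that it may instead be close to $q_K$ when $s>n/4$.

We assume $n\ge8$ and set
\[
\theta=1-\frac1{\log n},\qquad A=(\log n)^K,\qquad\tau=\frac{\log(nA)}{\theta m}.
\]
Our default parameters are
\begin{equation}\label{eq:default}
K=\big\lceil(\log n)^{1/4}\big\rceil,\qquad\rho^2=\frac{\sqrt{\log n}}{\min\{m,n\}}.
\end{equation}
The effect of quantization and estimation is measured by
\[
C_\la^{K,\delta}=\min\{C_\la(\nu,\nu'):\|\nu-p_K\|\le\delta,\ \|\nu'-q_K\|\le\delta\}.
\]

\subsection{Known $s$}

Let $1\le s\le n/2-1$. Sort the scores, and let $\cS^+$ and $\cS^-$ be the indices of the $s$ largest and the $s$ smallest ones.

\medskip\noindent\textbf{Test 1.} If $s\le n/4$, return $\cS^+$. Otherwise, let $\check q$ be the $1/2$-center for the weights $\mathbf 1\{k\in\cS^+\}$, and take two indices $i\ne j$ outside $\cS^+\cup\cS^-$. Return $\cS^+$ if
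\[
T_i+T_j<d_\rho(r_i,\check q)+d_\rho(r_j,\check q),
\]
and return $\cS^-$ if not.

\medskip
The last step decides which group $\hat p$ has estimated. It works because the sequences in the middle of the ranking are typical in either case.

\begin{theorem}\label{thm:known}
Let $1\le s\le n/2-1$ and $m\rho^2\ge7K$. For all $p,q$ and $0<\la<1$, Test 1 satisfies
\begin{equation}\label{eq:finite}
P_e\le17A^2\exp\Big(-\frac{\theta mC_\la^{K,2\rho}-\la\log n-(1-\la)\log s}{\bar\la}\Big)+2^ne^{-nm\rho^2/108}.
\end{equation}
In the regime \eqref{eq:regime}, with the parameters \eqref{eq:default}, its exponent is at least $E$ for every $p\ne q$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:known}.
\end{proof}

In particular, the exponent $2B(p,q)$ is attained whenever $n\to\infty$ and $\log n=o(m)$. Unlike \eqref{eq:zou}, the guarantee does not deteriorate as $s/n\to1/2$.

\subsection{Unknown $s$}

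With high probability no typical score exceeds $\tau$. This suggests a simple rule.

\medskip\noindent\textbf{Test 2.} Return the smaller of the set $\{k:T_k>\tau\}$ and its complement.

\medskip
We use Test 2 in the next two subsections. Its false alarm bound is not exponentially small, however, and the best amount by which to raise $\tau$ depends on $p$, $q$ and $s$. We therefore estimate $q$ and $s$ from the sequences that pass the threshold. Each is weighted by its excess score, because typical sequences that barely pass may outnumber the anomalous ones on an event that matters for the exponent.

\medskip\noindent\textbf{Test 3.} Put $Z_k=T_k-\tau$, $w_k=\min\{1,[Z_k]_+\}$ and $W=\sum_kw_k$. If $W=0$, return the empty set. Otherwise, let $\hat q$ be the $1/2$-center for the weights $w_k$, and let
\[
\cS=\Big\{k:\ Z_k>0\ \text{ and }\ Z_k>d_{\rho_k}(r_k,\hat q)-\frac{\log W}m\Big\},\qquad\rho_k=\rho+Z_kW^{-1/4}.
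\]
Return the smaller of $\cS$ and its complement.

\medskip
A sequence with a high score is thus compared with $\hat q$ leniently, while one that barely passes must resemble $\hat q$ closely.

\begin{theorem}\label{thm:unknown}
Use Test 3 with the parameters \eqref{eq:default}. For every $p\neq q$ and $s<n/2$, the following hold.
\begin{enumerate}
\item[(i)] If $s=0$, then $P_e\to0$.
\item[(ii)] In the regime \eqref{eq:regime}, the test is exponentially consistent whenever $F>0$.
\item[(iii)] In the regime \eqref{eq:regime} with $s\to\infty$, at any rate, its exponent is at least $F$.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:unknown}.
\end{proof}

Since $F\le E\le2F$, Test 3 has a positive exponent whenever $E>0$. For $s\to\infty$, it loses at most a factor of two in the exponent by not knowing $s$.

\subsection{Example with Sparse Anomalous Samples}

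\begin{proposition}\label{prop:sparse}
Let $q=(1-\epsilon_n)p+\epsilon_n\tq$ with $\epsilon_n\to0$. Suppose that $1\le s<n/2$, $\log s/\log n\to\beta$ and $m\epsilon_n^2/\log n\to\kappa\in(0,\infty)$. If
\[
\kappa>\frac{2(1+\sqrt\beta)^2}{\chi^2},
\]
then Test 2 with $K=\lceil(\log n)^{1/4}\rceil$ and $\rho^2=\sqrt{\log n}/m$ is consistent.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:sparse}.
\end{proof}

The test uses neither $s$ nor $\epsilon_n$. Proposition~\ref{prop:conv2} shows that the constant is exact.

\subsection{The Critical Window}

For fixed $s$, the threshold lies at $mD(q\|p)\approx\log n$. We now look at it on the finer scale $\sqrt m$. Let the sample space be $[0,1]$, and let $\Pi_K$ consist of $2^{\lfloor\log_2K\rfloor}$ equal intervals. For $0<\gamma\le1$ and $H\ge1$, let $\cQ(\gamma,H)$ be the set of pairs $(p,q)$ with $dq=e^\ell dp$, where
\[
|\ell|\le H,\qquad|\ell(x)-\ell(y)|\le H|x-y|^\gamma,\qquad D(q\|p)\ge1/H .
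\]
Put $V=\mathrm{Var}_q(\ell)$ and $z_n=(mD(q\|p)-\log n)/\sqrt{mV}$.

\begin{theorem}\label{thm:window}
Let $s\ge1$ be fixed, $m=\Theta(\log n)$ and $\gamma>1/2$. Use Test 2 with $K=\lceil\sqrt m/\log^2m\rceil$, $\rho=1/m$, and $\hat p$ replaced by $\frac1n\sum_kr_k$. Then, uniformly over $\cQ(\gamma,H)$,
\[
P_e\le1-\Phi(z_n)^s+o(1).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:window}.
\end{proof}

\section{Necessary Condition and Optimality}\label{sec:converse}

The first two propositions apply to all tests, including those designed with knowledge of $p$, $q$ and $s$.

\begin{proposition}\label{prop:conv}
For every $p\ne q$ and every sequence of tests, the following hold.
\begin{enumerate}
\item[(i)] In the regime \eqref{eq:regime}, $\limsup-\frac1m\log P_e(s)\le E$.
\item[(ii)] In the regime \eqref{eq:regime}, $\limsup-\frac1m\log\max\{P_e(s),P_e(s+1)\}\le F$, where the same test is used for both sizes.
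\item[(iii)] If $\log s/\log n\to\beta$ and $\limsup m/\log n<c^*(\beta)$, then $P_e\to1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:conv2}
(i) In the setting of Proposition~\ref{prop:sparse}, if $\kappa<2(1+\sqrt\beta)^2/\chi^2$, then every test has $P_e\to1$.

(ii) For fixed $s\ge1$, $m=\Theta(\log n)$ and any sequence of pairs in $\cQ(\gamma,H)$, every test has $P_e\ge1-\Phi(z_n)^s-o(1)$.
\end{proposition}
\begin{proof}
Both propositions are proved in Appendix~\ref{app:conv}.
\end{proof}

Theorems~\ref{thm:known}, \ref{thm:unknown}(iii) and \ref{thm:window} assume $s\le n/2-1$, $s\to\infty$ and $\gamma>1/2$, respectively. Without these assumptions, not knowing the distributions does have a cost.

\begin{proposition}\label{prop:limits}
(i) Let $n=2s+1$ in the regime \eqref{eq:regime}. For any test, the larger of its error probabilities under $(p,q)$ and under $(q,p)$ has exponent at most $F$.

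(ii) Fix $s\ge1$ in the regime \eqref{eq:regime}. No test has exponent at least $F$ for both sizes $s$ and $s+1$ and for all pairs $p=\cN(0,1)$, $q=\cN(\Delta,1)$ with $\Delta>0$.

(iii) Let $\gamma<1/2$, let $s=1$, and let $p$ be uniform. There are $H$, a sequence of sizes with $m=\Theta(\log n)\to\infty$, and finite families of pairs $(p,q)\in\cQ(\gamma,H)$ on which $z_n\to\infty$ uniformly, such that the worst error probability over the family tends to one for every test that does not depend on $q$.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:limits}.
\end{proof}

The bound in (i) is attained by Test 3, so the one value of $s<n/2$ left out of Theorem~\ref{thm:known} is also settled in this worst-case sense. We can now state the main conclusion.

\begin{theorem}[Optimality]\label{thm:opt}
Let $p\ne q$ be arbitrary, let $1\le s<n/2$, and use the parameters \eqref{eq:default}.
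\begin{enumerate}
\item[(i)] Suppose $\log s/\log n\to\beta$. If $\liminf m/\log n>c^*(\beta)$, then Test 3 is exponentially consistent. If $\limsup m/\log n<c^*(\beta)$, then every test has $P_e\to1$.
\item[(ii)] In the regime \eqref{eq:regime} with $s\le n/2-1$, Test 1 satisfies $-\frac1m\log P_e\to E$, and no test has a larger exponent.
\item[(iii)] In the regime \eqref{eq:regime} with $s\to\infty$ and $s+1<n/2$, Test 3 satisfies $-\frac1m\log\max\{P_e(s),P_e(s+1)\}\to F$, and no test does better.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $\liminf m/\log n>c^*(\beta)$. Every subsequence has a further subsequence satisfying \eqref{eq:regime} with $ac^*(\beta)<1$ and $b=\beta a$. Then $a(\la+(1-\la)\beta)<C_\la$ for some $\la$, so $F>0$. By Theorem~\ref{thm:unknown}(ii), $-\frac1m\log P_e$ cannot tend to zero along any subsequence. The other assertions combine Theorems~\ref{thm:known} and \ref{thm:unknown} with Proposition~\ref{prop:conv}.
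\end{proof}

\section{Numerical Results}\label{sec:num}

We compare $c^*(\beta)$ with the coefficient of $\log n$ in \eqref{eq:zou} as $\eta\to0$, which we call $c_{\mmd}(\beta)$. The Jordan decomposition of $p-q$ gives $\mmd^2[p,q]\le2k_0\|p-q\|^2$. Also $\|p-q\|^2\le1-e^{-2C_{1/2}}\le2C_{1/2}$, so the choice $\la=1/2$ gives $c^*(\beta)\le(1+\beta)/\|p-q\|^2$. For every pair and every kernel, therefore,
\[
c_{\mmd}(\beta)\ge\frac{4(1+\beta)}{(1-2\alpha)^2\|p-q\|^4}\ge\frac{4\,c^*(\beta)}{(1-2\alpha)^2\|p-q\|^2}.
\]
The table gives rounded values for $\alpha=0$. For the Gaussian pair, $c^*(\beta)=2(1+\sqrt\beta)^2$, and we use the kernel $e^{-(x-y)^2/2}$, for which $\mmd^2=\frac2{\sqrt3}(1-e^{-1/6})$. For the Bernoulli pair we use the most favorable kernel, $\mathbf 1\{x=y\}$.
\begin{center}
\begin{tabular}{lcccc}
\hline
$p$, $q$&$c^*(0)$&$c_{\mmd}(0)$&$c^*(1)$&$c_{\mmd}(1)$\\\hline
$\cN(0,1)$, $\cN(1,1)$&2&509&8&1018\\
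Bernoulli$(0.7)$, Bernoulli$(0.3)$&2.95&156.3&11.47&312.5\\\hline
\end{tabular}
\end{center}
These are asymptotic constants computed from the formulas, and they do not measure performance at small $n$. The parameters \eqref{eq:default} were chosen for the proofs and have not been tuned.

\section{Conclusion}\label{sec:conc}

We have found the exact sample-size threshold for identifying anomalous sequences and shown that it can be reached with no knowledge of $p$, $q$ or $s$. We have also attained the optimal exponents for known $s$ and for unknown $s\to\infty$. When $s$ is unknown and bounded, Test 3 has a positive exponent everywhere above the threshold and $F$ is not universally attainable, but we have not determined the best tradeoff among different pairs $(p,q)$. The case of fixed $n$ and the boundary case $\gamma=1/2$ are not treated here.

\appendix
\bigskip\noindent{\Large\textbf{Appendix}}

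\section{Preliminary Lemmas}

Let $\mu_k$ equal $q_K$ for $k\in\cI$ and $p_K$ otherwise. The variables $U_k=D(r_k\|\mu_k)$ are independent. Put $U=\max_{k\notin\cI}U_k$ and $U'=\max_{l\in\cI}U_l$. We use two published results.

\begin{lemma}[\cite{Agrawal}]
If $r$ is the empirical distribution of $m$ i.i.d.\ samples from a distribution $\mu$ on at most $K$ points, then $\mE e^{xmD(r\|\mu)}\le(1-x)^{-(K-1)}$ for $0\le x<1$.
\end{lemma}
Taking $x=\theta\ge1/2$ and applying Markov's inequality gives
\begin{equation}\label{eq:tail}
\mE e^{\theta mU_k}\le\frac A{\log n},\qquad P(U_k>\tau+t)\le\frac{e^{-\theta mt}}{n\log n}\quad(t\ge0).
\end{equation}

\begin{lemma}[see \cite{vEH}]\label{lem:renyi}
(i) For all distributions $r,\nu,\nu'$ and $0<\la<1$,
\begin{equation}\label{eq:var}
\la D(r\|\nu)+(1-\la)D(r\|\nu')\ge C_\la(\nu,\nu').
\end{equation}
If the right side is finite, equality holds for $r\propto\nu^\la\nu'^{1-\la}$.

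(ii) The R\'enyi divergence of any positive order between the restrictions of two distributions to $\Pi_J$ converges, as $J\to\infty$, to that between the distributions. In particular, this holds for $C_\la$ and for $\chi^2$.
\end{lemma}

\begin{lemma}\label{lem:approx}
If $x<C_\la$, there are $J$ and $\delta_0>0$ such that $C_\la^{K,\delta_0}>x$ for all $K\ge J$.
\end{lemma}
\begin{proof}
Choose $J$ with $C_\la(p_J,q_J)>x$. The sum $\sum\nu^\la\nu'^{1-\la}$ over the cells of $\Pi_J$ is continuous in $(\nu,\nu')$, so $C_\la^{J,\delta_0}>x$ for some $\delta_0>0$. Merging cells increases neither total variation distance nor, by H\"older's inequality, $C_\la$. Hence $C_\la^{K,\delta_0}\ge C_\la^{J,\delta_0}$ for $K\ge J$.
\end{proof}

Call $k$ \emph{$\delta$-bad} if $\|r_k-\mu_k\|>\delta/3$. Let $\cG$ be the event that fewer than $n/12$ indices are $\rho$-bad.

\begin{lemma}\label{lem:center}
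(i) If $m\delta^2\ge7K$, the probability that at least $x$ of $N$ given indices are $\delta$-bad is at most $2^Ne^{-xm\delta^2/9}$. In particular, $P(\cG^c)\le2^ne^{-nm\rho^2/108}$ if $m\rho^2\ge7K$.

(ii) If the histograms within $\delta/3$ of a distribution $\mu$ carry more than half of the weight, then the $1/2$-center is within $\delta$ of $\mu$.

(iii) On $\cG$, at least one of the following cases occurs:
\[
\text{Case P: }\ \|\hat p-p_K\|\le\rho;\qquad\text{Case Q: }\ s>n/4\ \text{ and }\ \|\hat p-q_K\|\le\rho .
\]
\end{lemma}
\begin{proof}
(i) Apply Hoeffding's inequality to each union of cells. An index is then $\delta$-bad with probability at most $2^Ke^{-2m\delta^2/9}\le e^{-m\delta^2/9}$. Now sum over the sets of $\lceil x\rceil$ indices.

(ii) The ball of radius $2\delta/3$ around one of these histograms contains all of them. So the selected ball has radius at most $2\delta/3$. It holds at least half of the weight and therefore contains one of them.

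(iii) More than $n/2-n/12>n/3$ typical indices are not $\rho$-bad. As in (ii), the ball that defines $\hat p$ has radius at most $2\rho/3$. It contains more than $n/3-n/12=n/4$ indices that are not $\rho$-bad. If one of them is typical, Case P occurs. Otherwise Case Q occurs.
\end{proof}

The definition of $T_k$ and \eqref{eq:var} give, for $k\notin\cI$ and $l\in\cI$,
\begin{align}
\text{in Case P:}\quad&T_k\le U_k,\qquad\la T_l+(1-\la)U_l\ge C_\la^{K,2\rho};\label{eq:P}\\
\text{in Case Q:}\quad&T_l\le U_l,\qquad\la U_k+(1-\la)T_k\ge C_\la^{K,2\rho}.\label{eq:Q}
\end{align}
Finally, \eqref{eq:regime} and \eqref{eq:default} imply
\begin{equation}\label{eq:limits}
K\to\infty,\quad\rho\to0,\quad\frac{\log A}m\to0,\quad\tau\to a,\quad\frac{m\rho^2}K\to\infty,\quad n\rho^2\to\infty .
\end{equation}
By the last two relations, the bound on $P(\cG^c)$ is $e^{-\omega(m)}$.

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

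Write $c=C_\la^{K,2\rho}$ and $g=\theta mc-\la\log n-(1-\la)\log s$. We may assume $g\ge0$, since otherwise \eqref{eq:finite} is trivial. Let $\mathcal E_1=\{\la U+(1-\la)U'\ge c\}$. By \eqref{eq:tail}, $\mE e^{\theta mU}\le nA$ and $\mE e^{\theta mU'}\le sA$. The variables $U$ and $U'$ are independent, and both $\la/\bar\la$ and $(1-\la)/\bar\la$ are at most one. Markov's and Jensen's inequalities give
\[
P(\mathcal E_1)\le e^{-\theta mc/\bar\la}(nA)^{\la/\bar\la}(sA)^{(1-\la)/\bar\la}\le A^2e^{-g/\bar\la}.
\]

Suppose that $\cG$ occurs and $\mathcal E_1$ does not. In Case P, \eqref{eq:P} gives $T_l>U\ge T_k$ for all $l\in\cI$ and $k\notin\cI$, so $\cS^+=\cI$. This proves \eqref{eq:finite} for $s\le n/4$. In Case Q, \eqref{eq:Q} gives $T_k>U'\ge T_l$, so $\cS^-=\cI$.

Now let $s>n/4$. In both cases the indices $i,j$ are typical. The set $\cS^+$ is entirely anomalous in Case P and entirely typical in Case Q, and fewer than $n/12<s/2$ of its members are $\rho$-bad. By Lemma~\ref{lem:center}(ii), one of the centers $\hat p,\check q$ is within $\rho$ of $p_K$ and the other is within $\rho$ of $q_K$. Let $x$ and $y$ be the values of $d_\rho(r_i,\cdot)+d_\rho(r_j,\cdot)$ at the former and at the latter. Then $x\le U_i+U_j$, and $\la x+(1-\la)y\ge2c$ by \eqref{eq:var}.

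The test is correct if $x<y$. If $x\ge y$, then $x\ge2c$. An error therefore implies the event $\mathcal E_2$ that $U_{i'}+U_{j'}\ge2c$ for some $i'\ne j'$. Since $n<4s$,
\[
P(\mathcal E_2)\le n^2A^2e^{-2\theta mc}\le16A^2e^{-2g}\le16A^2e^{-g/\bar\la}.
\]
Adding the bounds for $\cG^c$, $\mathcal E_1$ and $\mathcal E_2$ proves \eqref{eq:finite}.

By \eqref{eq:limits} and Lemma~\ref{lem:approx}, $\liminf C_\la^{K,2\rho}\ge C_\la$. So the exponent is at least $(C_\la-\la a-(1-\la)b)/\bar\la$ for every $\la$. It is also nonnegative, and hence at least $E$.\qed

\section{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

If $s=0$, then $\cG$ implies Case P, and \eqref{eq:tail} gives $P(W>0)\le P(\cG^c)+1/\log n\to0$. This proves (i).

For (ii) and (iii), assume $F>0$. We first prove the following claim, without using $s<n/2$.

\smallskip\noindent\emph{Claim. The probability of $\{\|\hat p-p_K\|\le\rho,\ \cS\ne\cI\}$ has a positive exponent, which is at least $F$ if $s\to\infty$.} Here $\cS=\emptyset$ when $W=0$.

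\smallskip\noindent\emph{Step 1: constants.} Fix $t_0\in(0,F)$. By Lemma~\ref{lem:approx}, there are $\la$ and $\delta_0,\eta>0$ such that, for large $n$,
\begin{equation}\label{eq:gap}
C_\la^{K,\delta_0}\ge\la a+(1-\la)b+t_0+\eta .
\end{equation}
Choose $t\in(0,t_0]$ such that, with $u=\min\{1,t\}$,
\begin{equation}\label{eq:t}
3t(us)^{-1/4}\le\delta_0\quad\text{for large }n.
\end{equation}
Every sufficiently small $t$ qualifies, because the left side is at most $3t^{3/4}$ for $t\le1$. If $s\to\infty$, we take $t=t_0$. Put $\delta=\rho+t(2s)^{-1/4}$.

\smallskip\noindent\emph{Step 2: three likely events.} Consider the following events.
\begin{enumerate}
\item[(a)] $U\le\tau+t$ and $U'\le t+\log(us)/m$.
\item[(b)] $\sum_{k\notin\cI}[U_k-\tau]_+\le us/4$.
\item[(c)] Fewer than $us/4$ anomalous indices are $\delta$-bad.
\end{enumerate}
By \eqref{eq:tail} and $s^{1-\theta}\le e$, event (a) fails with probability at most
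\[
e^{-\theta mt}\big(1+sA(us)^{-\theta}\big)=e^{-m(t+o(1))}.
\]
Again by \eqref{eq:tail},
\[
\mE e^{m[U_k-\tau]_+/4}\le1+\int_0^\infty\frac m4e^{mx/4}\,\frac{e^{-mx/2}}n\,dx=1+\frac1n .
\]
So (b) fails with probability at most $e^{1-mus/16}$. Since $m\delta^2/K\to\infty$, Lemma~\ref{lem:center}(i) shows that for large $n$ event (c) fails with probability at most
\[
2^se^{-usm\delta^2/36}\le e^{-usm\delta^2/72}\le e^{-ut^2m\sqrt s/102}.
\]
The sum of the three bounds has a positive exponent, which is at least $t_0$ if $s\to\infty$. As $t_0<F$ is arbitrary, it remains to show that (a), (b), (c) and Case P imply $\cS=\cI$ for large $n$.

\smallskip\noindent\emph{Step 3: the estimates of $s$ and $q$.} For $l\in\cI$, relations \eqref{eq:P}, \eqref{eq:gap} and (a) give
\[
\la T_l\ge\la(a+t)+\eta-o(1).
\]
Since $\tau\to a$, we get $Z_l>t$, and so $u\le w_l\le1$. The typical indices have total weight at most $us/4$ by \eqref{eq:P} and (b). Thus $us\le W\le2s$. By (c), the anomalous indices that are not $\delta$-bad have total weight at least $3us/4$, and all other indices together have weight at most $us/2$. Lemma~\ref{lem:center}(ii) gives $\|\hat q-q_K\|\le\delta$.

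\smallskip\noindent\emph{Step 4: every anomalous index is selected.} For $l\in\cI$ we have $\rho_l\ge\delta$. Therefore
\[
d_{\rho_l}(r_l,\hat q)-\frac{\log W}m\le U_l-\frac{\log(us)}m\le t<Z_l .
\]

\smallskip\noindent\emph{Step 5: no typical index is selected.} Suppose $k\in\cS\setminus\cI$. Then $0<Z_k\le t$ by (a). Let $\nu$ and $\nu'$ attain the minima defining $T_k$ and $d_{\rho_k}(r_k,\hat q)$. They satisfy
\[
D(r_k\|\nu)\le\tau+t,\qquad D(r_k\|\nu')\le t+\frac{\log(2s)}m .
\]
Moreover, $\|\nu-p_K\|\le2\rho$ and $\|\nu'-q_K\|\le\delta+\rho_k\le2\rho+2t(us)^{-1/4}$. By \eqref{eq:t}, both distances are at most $\delta_0$ for large $n$. Now \eqref{eq:var} gives $C_\la^{K,\delta_0}\le\la a+(1-\la)b+t+o(1)$, contradicting \eqref{eq:gap}. The claim follows.

\smallskip
Case Q concerns only those $n$ with $s>n/4$. If there are infinitely many, then $b=a$. Along them, apply the claim with $(q,p,\cI^c)$ in place of $(p,q,\cI)$. We have $n-s\to\infty$ and $\log(n-s)/m\to a$, and $F$ is unchanged because $C_\la(q,p)=C_{1-\la}(p,q)$. So the event that Case Q occurs and $\cS\ne\cI^c$ has exponent at least $F$. The test is correct whenever $\cS\in\{\cI,\cI^c\}$, and $P(\cG^c)=e^{-\omega(m)}$. This proves (ii) and (iii).\qed

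\section{Proof of Proposition \ref{prop:sparse}}\label{app:sparse}

Here $\rho=o(\epsilon_n)$. Fix $J$, and let $\nu,\nu'$ be distributions on $\Pi_J$ within $2\rho$ of $p_J,q_J$. Since $-\log x\ge1-x$,
\[
C_\la(\nu,\nu')\ge\sum_{B\in\Pi_J}\big[\la\nu(B)+(1-\la)\nu'(B)-\nu(B)^\la\nu'(B)^{1-\la}\big].
\]
Each term is nonnegative. If $p(B)>0$, Taylor expansion shows that the term equals
\[
\frac{\la(1-\la)}2\,\epsilon_n^2\,\frac{(\tq(B)-p(B))^2}{p(B)}+o(\epsilon_n^2).
\]
If $p(B)=0<\tq(B)$, it equals $(1-\la+o(1))\epsilon_n\tq(B)$, which is $\omega(\epsilon_n^2)$. These estimates are uniform in $\nu,\nu'$. Use $C_\la^{K,2\rho}\ge C_\la^{J,2\rho}$ for $K\ge J$, and then let $J\to\infty$. By Lemma~\ref{lem:renyi}(ii),
\[
\liminf\epsilon_n^{-2}C_\la^{K,2\rho}\ge\la(1-\la)\chi^2/2 .
\]
Since $\inf_\la\big(\frac1{1-\la}+\frac\beta\la\big)=(1+\sqrt\beta)^2$, we can choose $\la$ with
\begin{equation}\label{eq:sparsegap}
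\liminf\frac{mC_\la^{K,2\rho}}{\log n}>\la+(1-\la)\beta .
\end{equation}

Put $\tau'=\log(sA)/(\theta m)\le\tau$. Then $m\tau/\log n\to1$ and $m\tau'/\log n\to\beta$. By \eqref{eq:tail} and Lemma~\ref{lem:center}(i), with probability tending to one $\cG$ occurs, $U\le\tau$ and $U'\le\tau'$. By \eqref{eq:sparsegap}, $C_\la^{K,2\rho}>\la\tau+(1-\la)\tau'$ for large $n$. In Case P, \eqref{eq:P} then gives $\{k:T_k>\tau\}=\cI$. Case Q can occur for large $n$ only if $\beta=1$. Then $C_\la^{K,2\rho}>\tau$, and \eqref{eq:Q} gives $\{k:T_k>\tau\}=\cI^c$. Test 2 is correct in both cases.\qed

\section{Proof of Theorem \ref{thm:window}}\label{app:window}

All estimates are uniform over $\cQ(\gamma,H)$. Write $D=D(q\|p)$. Since $\ell$ is bounded, $e^D=q(e^{-(\ell-D)})\le1+O(V)$, so $V$ is bounded away from zero. By the Berry--Esseen theorem, under $q^m$ the sum $L_l=\sum_j\ell(y_{lj})$, centered by $mD$ and divided by $\sqrt{mV}$, converges uniformly in distribution to $\cN(0,1)$.

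For large $n$ we have $s/n\le1/(2m)$. Hoeffding's inequality for the pooled typical samples then gives
\[
P(\|\hat p-p_K\|>\rho)\le2^Ke^{-(n-s)/(2m)}\to0 .
\]
We may thus assume Case P. By \eqref{eq:tail}, no typical score exceeds $\tau$, except with probability $1/\log n$. Also $m\tau=\log n+O(K\log m)=\log n+o(\sqrt m)$.

Let $f=\log(q_K/p_K)$, with $f=0$ on cells of zero mass. On a cell of positive mass, $e^f$ is an average of $e^\ell$. Hence $|f|\le H$, and $|f-\ell|\le h:=H(2/K)^\gamma$ almost everywhere. Since $q(e^{f-\ell})=p(e^f)=1$,
\[
q(\ell-f)=q\big(e^{f-\ell}-1-(f-\ell)\big)=O(h^2).
\]
For $l\in\cI$, the difference $L_l-m\,r_l(f)$ therefore has mean $O(mh^2)$ and variance at most $mh^2$. Because $\gamma>1/2$, we have $mh^2=o(\sqrt m)$, so the difference is $o_P(\sqrt m)$.

If $\|\nu-p_K\|\le2\rho$, Jensen's inequality gives
\[
D(r_l\|\nu)\ge r_l(f)-\log\nu(e^f)\ge r_l(f)-2\rho e^H .
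\]
Thus $mT_l\ge L_l-o_P(\sqrt m)$. The $s$ variables $L_l$ are independent, so all anomalous scores exceed $\tau$ with probability at least $\Phi(z_n)^s-o(1)$.\qed

\section{Proofs of Propositions \ref{prop:conv} and \ref{prop:conv2}}\label{app:conv}

Let $L=\log(q^m/p^m)$, with values in $[-\infty,\infty]$, and let $L_k=L(Y_k)$. For any prior on $\cI$, the worst error probability of a test is at least the average error probability of the maximum a posteriori (MAP) rule with uniform tie breaking. We use three elementary facts.
\begin{enumerate}
\item[(F1)] If $j$ other sets have posterior probability at least that of the true set, the MAP rule is correct with conditional probability at most $1/(j+1)$. For the uniform prior on sets of size $s$, this applies if, for a real $t$, one anomalous index has $L_l\le t$ and $j$ typical indices have $L_k\ge t$. To see this, exchange $l$ with each such $k$.
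\item[(F2)] If $r\ll p$, then $p^m(B)\ge e^{-x}\big[r^m(B)-r^m(\log\frac{dr^m}{dp^m}>x)\big]$ for all $B$ and $x$. The same holds for $q$.
\item[(F3)] The union of $N$ independent events of probability $x$ each has probability at least $\frac12\min\{1,Nx\}$.
\end{enumerate}

\begin{lemma}\label{lem:dual}
Let $x,y$ be real numbers with $C_\la\le\la x+(1-\la)y$ for all $\la\in(0,1)$. For every $\eta>0$ there is a distribution $r$ with $D(r\|p)\le x+\eta$ and $D(r\|q)\le y+\eta$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of $(x',y')\in\mathbb R^2$ such that $D(r\|p)\le x'$ and $D(r\|q)\le y'$ for some $r$. It is convex, lies in the nonnegative quadrant, and is stable under increasing either coordinate. By Lemma~\ref{lem:renyi}(i), it is nonempty and $\inf_{\mathcal R}(\la x'+(1-\la)y')=C_\la$.

It suffices to show that $(x,y)$ is in the closure of $\mathcal R$. If not, separation gives $u,v\ge0$ with $ux+vy<\inf_{\mathcal R}(ux'+vy')$. Adding a small positive number to both $u$ and $v$ preserves this inequality, since the right side cannot decrease. After normalization we get $\la x+(1-\la)y<C_\la$ for some $\la\in(0,1)$, a contradiction.
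\end{proof}

\begin{lemma}\label{lem:fail}
Let $\log s/\log n\to\beta$ and $0<\zeta<1$. Let $r\ll p$ and $r\ll q$, with $r=q$ if $\beta=0$, where $q$ and $r$ may depend on $n$. Suppose that, with $r^m$-probability tending to one,
\[
\log\frac{dr^m}{dp^m}\le\zeta\log n,\qquad\log\frac{dr^m}{dq^m}\le\zeta\beta\log n .
\]
Then every test has $P_e\to1$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1)$. Under $r^m$ the variable $L$ is finite, so there is a real $t$ with $r^m(L\ge t)\ge\eta$ and $r^m(L\le t)\ge1-\eta$. By (F2), $(n-s)p^m(L\ge t)\to\infty$. So the number of typical indices with $L_k\ge t$ tends to infinity in probability. If $\beta>0$, then (F2) also gives $sq^m(L\le t)\to\infty$. If $\beta=0$, then $q^m(L\le t)\ge1-\eta$. In both cases (F1) yields $\liminf P_e\ge1-\eta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
(i) Assume $E<\infty$. On $(0,1)$, the concave function $C_\la-\la a-(1-\la)b$ lies below the convex function $E\bar\la$. Some affine function $\la x+(1-\la)y$ lies between them. Letting $\la$ tend to $1$, $0$ and $1/2$ gives $x\le E$, $y\le E$ and $x+y\le E$. Hence $[x]_++[y]_+\le E$.

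Lemma~\ref{lem:dual} provides $r$ with $D(r\|p)\le a+x+\eta$ and $D(r\|q)\le b+y+\eta$. Let $t$ be a median of $L$ under $r^m$. By (F2) and the law of large numbers, for large $n$,
\[
p^m(L\ge t)\ge e^{-m(a+x+2\eta)},\qquad q^m(L\le t)\ge e^{-m(b+y+2\eta)}.
\]
By (F1), (F3) and independence,
\[
P_e\ge\tfrac18\min\{1,(n-s)p^m(L\ge t)\}\min\{1,sq^m(L\le t)\}\ge e^{-m(E+5\eta)}
\]
for large $n$. Let $\eta\to0$.

(ii) Assume $F<\infty$. Lemma~\ref{lem:dual} provides $r$ with $D(r\|p)\le a+F+\eta$ and $D(r\|q)\le b+F+\eta$. Give the sizes $s$ and $s+1$ prior probability $1/2$ each, with $\cI$ uniform given its size. Put $t=\log\frac{n-s}{s+1}$. Adding an index $k$ to a set of size $s$ multiplies its posterior probability by $e^{L_k-t}$.

The MAP rule therefore errs with conditional probability at least $1/2$ if $|\cI|=s$ and some typical index has $L_k\ge t$. The same is true if $|\cI|=s+1$ and some anomalous index has $L_l\le t$. One of the events $\{L\ge t\}$ and $\{L\le t\}$ has $r^m$-probability at least $1/2$. By (F2), for large $n$,
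\[
\max\{(n-s)p^m(L\ge t),\ (s+1)q^m(L\le t)\}\ge e^{-m(F+2\eta)}.
\]
By (F3), the average error probability is at least $\frac18e^{-m(F+2\eta)}$.

(iii) A test may ignore samples, so it suffices to treat $m=\lceil c\log n\rceil$ with $0<c<c^*(\beta)$. If $\beta=0$, take $r=q$, for which $cD(r\|p)<1$. If $\beta>0$, apply Lemma~\ref{lem:dual} with $x=1/c^*(\beta)$ and $y=\beta/c^*(\beta)$. This gives $r$ with $cD(r\|p)<1$ and $cD(r\|q)<\beta$. In both cases Lemma~\ref{lem:fail} applies, by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv2}]
(i) The hypothesis forces $\chi^2<\infty$. Put $g=d\tq/dp-1\ge-1$, $v=1/(1+\sqrt\beta)$ and $dr=(1+v\epsilon_ng)\,dp$. Then $r=q$ if $\beta=0$, and
\[
\frac{dr}{dq}-1=-\frac{(1-v)\epsilon_ng}{1+\epsilon_ng}.
\]
The function $x\log x-x+1$ lies between $0$ and $(x-1)^2$, and is asymptotic to $(x-1)^2/2$ at $x=1$. By dominated convergence,
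\[
\frac{mD(r\|p)}{\log n}\to\frac{\kappa v^2\chi^2}2=:\zeta_0<1,\qquad\frac{mD(r\|q)}{\log n}\to\frac{\kappa(1-v)^2\chi^2}2=\zeta_0\beta .
\]
Since $x\log^2x\le(x-1)^2$, both log-likelihood ratios in Lemma~\ref{lem:fail} have variance $O(m\epsilon_n^2)=O(\log n)$ under $r^m$. By Chebyshev's inequality, that lemma applies with any $\zeta\in(\zeta_0,1)$.

(ii) Pass to a subsequence on which $z_n\to z\in[-\infty,\infty]$. We may assume $z<\infty$. Take real numbers $z<z''<z'$, and put $t'=mD(q\|p)-z'\sqrt{mV}$ and $t''=mD(q\|p)-z''\sqrt{mV}$. The normal approximation in Appendix~\ref{app:window} holds for every $\gamma$ and gives
\[
(n-s)p^m(L\ge t')\ge(n-s)e^{-t''}q^m(t'\le L\le t'')\to\infty .
\]
By (F1), $1-P_e\le q^m(L>t')^s+o(1)=\Phi(z')^s+o(1)$. Let $z'\downarrow z$.
\end{proof}

\section{Proof of Proposition \ref{prop:limits}}\label{app:limits}

(i) Let $e_n$ be the larger of the two error probabilities. Suppose the set of sequences with law $q^m$ has size $s$ or $s+1$. In the second case the data follow the model with pair $(q,p)$ and $s$ anomalous sequences. In either case, the test returns this set or its complement with probability at least $1-e_n$.

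Using $p$ and $q$, choose whichever of the output and its complement has the larger likelihood. By the Bhattacharyya bound, the complement of the true set has likelihood at least that of the true set with probability at most $e^{-nmC_{1/2}}$. The resulting test has $\max\{P_e(s),P_e(s+1)\}\le e_n+e^{-nmC_{1/2}}$. The second term is $e^{-\omega(m)}$, so Proposition~\ref{prop:conv}(ii) gives the assertion.

\medskip
(ii) For $q=\cN(\Delta,1)$ we have $C_{1/2}=\Delta^2/8$, so $2F\ge\Delta^2/4-a$. Put $h=1/(2s)$ and compare two configurations. In the first, sequences $1,\dots,s$ have mean $(1+h)\Delta$. In the second, sequences $1,\dots,s+1$ have mean $\Delta$. All other means are zero. These are Gaussian laws with identity covariance whose means are at distance $\Delta\sqrt{m(1+h/2)}$.

The correct outputs differ. By the Neyman--Pearson lemma, the two error probabilities $e_1,e_2$ satisfy
\[
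\Phi^{-1}(1-e_1)+\Phi^{-1}(1-e_2)\le\Delta\sqrt{m(1+h/2)} .
\]
Recall that $\Phi^{-1}(1-x)\sim\sqrt{2\log(1/x)}$ as $x\to0$. If each error probability had exponent at least its own value of $F$, then for $\Delta^2>4a$ we would get
\[
\sqrt{(1+h)^2\Delta^2/4-a}+\sqrt{\Delta^2/4-a}\le\Delta\sqrt{1+h/2}.
\]
Dividing by $\Delta$ and letting $\Delta\to\infty$ gives $1+h/2\le\sqrt{1+h/2}$, which is false.

\medskip
(iii) We use the random-sign mixture method of nonparametric testing \cite{Ingster}. Let
\[
q_0(x)=1+\tfrac12\sin(4\pi x)\mathbf 1\{x>1/2\},\qquad D_0=D(q_0\|p)>0 .
\]
Since $\gamma<1/2$, there is $\xi$ with $\frac1{1+2\gamma}<\xi<\frac1{4\gamma}$. Put $N=\lceil m^\xi\rceil$ and $\delta=N^{-\gamma}$. Then $m\delta^2=\omega(\sqrt m)$ and $m\delta^2=o(N)$.

Divide $[0,1/2]$ into $N$ equal intervals. For $\sigma\in\{-1,1\}^N$, let $q_\sigma(x)=1+\delta\sigma_i\sin(4\pi Nx)$ on the $i$th interval, and $q_\sigma=q_0$ on $(1/2,1]$. Between points $x$ and $y$, the perturbation changes by at most $\delta\min\{2,4\pi N|x-y|\}\le4\pi|x-y|^\gamma$. So for large $m$ all pairs $(p,q_\sigma)$ lie in one class $\cQ(\gamma,H)$. Taylor expansion gives $D(q_\sigma\|p)=D_0+(1+o(1))\delta^2/8$. With
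\[
n=\big\lceil\exp(mD_0+m\delta^2/16)\big\rceil ,
\]
we therefore have $z_n\to\infty$ uniformly in $\sigma$.

Let $M=2^{-N}\sum_\sigma q_\sigma^m$. For independent uniform sign vectors $\sigma,\sigma'$,
\[
\int\frac{M^2}{q_0^m}=\mE\Big(1+\frac{\delta^2}{4N}\sum_i\sigma_i\sigma_i'\Big)^m\le\cosh^N\Big(\frac{m\delta^2}{4N}\Big)\le\exp\Big(\frac{m^2\delta^4}{32N}\Big)=e^{o(m\delta^2)}.
\]
By Markov's inequality, $\log(M/q_0^m)\le m\delta^2/64$ with $M$-probability tending to one. Since $\log q_0$ vanishes on $[0,1/2]$, we have $\log q_0^m=mD_0+O_P(\sqrt m)$ under every $q_\sigma^m$, and hence under $M$. With $t=\log n-m\delta^2/32$, it follows that $M(\log M>t)\to0$.

Choose $\sigma$ and the anomalous index uniformly at random. The density of $p^m$ is one, so the average success probability of any test is
\[
\frac1n\sum_{k=1}^n\int P\big(\hat\cI=\{k\}\mid Y_1,\dots,Y_n\big)\,M(Y_k)\,dY_1\cdots dY_n\le M(\log M>t)+\frac{e^t}n\to0 .
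\]
The worst error probability over $\sigma$ therefore tends to one.\qed

\begin{thebibliography}{99}
\bibitem{Zou} S. Zou, Y. Liang, H. V. Poor and X. Shi. Nonparametric detection of anomalous data streams. \emph{IEEE Trans. Signal Process.}, 65, 2017. arXiv:1405.2294.
\bibitem{Li} Y. Li, S. Nitinawarat and V. V. Veeravalli. Universal outlier hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 60:4066--4082, 2014.
\bibitem{BuCluster} Y. Bu, S. Zou and V. V. Veeravalli. Linear-complexity exponentially-consistent tests for universal outlying sequence detection. \emph{IEEE Trans. Signal Process.}, 67, 2019.
\bibitem{ZWH} L. Zhou, Y. Wei and A. O. Hero. Second-order asymptotically optimal outlier hypothesis testing. \emph{IEEE Trans. Inform. Theory}, 68, 2022.
\bibitem{Geiger} B. C. Geiger, T. Koch, J. Mihaljevi\'c and M. Toller. Universal outlier hypothesis testing via mean- and median-based tests. arXiv:2601.00712, 2026.
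\bibitem{BuCont} Y. Bu, S. Zou, Y. Liang and V. V. Veeravalli. Universal outlying sequence detection for continuous observations. arXiv:1509.07040, 2015.
\bibitem{ZZ1} L. Zhu and L. Zhou. Exponentially consistent outlier hypothesis testing for continuous sequences. arXiv:2405.01161, 2024.
\bibitem{ZZ2} L. Zhu and L. Zhou. Exponentially consistent low-complexity outlier hypothesis testing for continuous sequences. arXiv:2601.19248, 2026.
\bibitem{Butucea} C. Butucea, M. Ndaoud, N. A. Stepanova and A. B. Tsybakov. Variable selection with Hamming loss. \emph{Ann. Statist.}, 46, 2018.
\bibitem{Dreveton} M. Dreveton, A. G\"ozeten, M. Grossglauser and P. Thiran. Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models. arXiv:2402.15432, 2024.
\bibitem{Gallager} R. G. Gallager. \emph{Information Theory and Reliable Communication}. Wiley, 1968.
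\bibitem{PPV} Y. Polyanskiy, H. V. Poor and S. Verd\'u. Channel coding rate in the finite blocklength regime. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{Wang} L. Wang. Chernoff-Stein-type exponent in testing between two outlier distributions. arXiv:2608.05933, 2026.
\bibitem{Hoeffding} W. Hoeffding. Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36, 1965.
\bibitem{Tusnady} G. Tusn\'ady. On asymptotically optimal tests. \emph{Ann. Statist.}, 5, 1977.
\bibitem{YangChen} P. Yang and B. Chen. Robust Kullback-Leibler divergence and universal hypothesis testing for continuous distributions. \emph{IEEE Trans. Inform. Theory}, 65, 2019.
\bibitem{HsuSabato} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{vEH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback-Leibler divergence. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
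\bibitem{Agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem{Ingster} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\end{thebibliography}
\end{document}
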